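# The Exchange Rate Between Simulated and Real Episodes in Policy Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity policy gradient methods replace expensive real episodes with cheap episodes from an inexact simulator. Their gains require paired rollouts to remain correlated, which fails when small errors grow over time. We determine what any algorithm can achieve without this requirement. Let $T$ be the horizon. Suppose that a deterministic black-box simulator has one-step error at most $\Delta/T$, with $\Delta\le1$, and that its value functions have $p$ bounded derivatives. Its dynamics may be chaotic or discontinuous. Given $n$ real episodes and $M$ episodes' worth of simulator calls, the minimax mean squared error for the policy gradient is, up to constants depending only on $p$,
$$\frac{\Delta^2}{n}+\frac1{n+M/\chi}.$$
Thus $\chi$ simulated episodes are worth one real episode. For unbiased estimators $\chi=T^2$, however small the simulator's error. For unrestricted estimators $\chi=1+\min\{T^2,\Delta^2M^{1/p}\}$, which stays bounded as the horizon grows. This rate is attained by an estimator that exaggerates each observed prediction error before simulating its consequences. Without mid-episode resets, no algorithm improves in order on the better of using only real data and using only the simulator. The same rates govern the selection of a near-optimal policy from a finite set.

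## 1 Introduction

Reinforcement learning (RL) on physical systems is limited by the cost of real episodes. Simulated episodes are cheap, but they give the gradient of the wrong objective. The multi-fidelity policy gradient (MFPG) of Liu et al. (2026a) combines the two sources. It replays the initial state and action noise of each real episode in the simulator and uses the result as a control variate. With a fixed coefficient it is unbiased for every simulator, and its benefit depends on the correlation between the paired rollouts.

That correlation is fragile. In a system with contacts or unstable modes, a small one-step error eventually separates the rollouts. Liu et al. (2026a) try periodically resetting the simulator to the real state, observe that this can introduce bias, and ask for an unbiased way to strengthen the correlation. They also ask what can be done with simulators that have limited support for resets. Behind both questions is the trade-off that motivates the framework: how much real data can a simulator save, and how much simulation does the saving cost?

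We answer this question with matching upper and lower bounds (Theorem 2). The lower bounds apply to all algorithms, including those that learn a model, act off-policy, or query the simulator adaptively. There are three findings.

1. **Unbiased resetting is possible, and its price is $T^2$.** The number of real episodes can be multiplied by $\Delta^2$ with no bias and no loss of accuracy. Each real episode saved costs order $T^2$ simulated episodes, and no unbiased estimator does better.
2. **A vanishing bias removes the horizon from the price.** We reset the simulator *beyond* the real state, along the direction of its prediction error, and scale the measured effect back down. The resulting *overshoot estimator* is minimax optimal. Its bias tends to zero with the simulation budget for every real environment.
3. **Mid-episode resets are necessary.** If the simulator can be set to a real state only at time zero, as in MFPG, then the better of the two single-fidelity baselines is already minimax optimal.

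Theorem 3 extends the trade-off from gradient accuracy to the return of a selected policy.

## 2 Related Work

**Multi-fidelity control variates in RL.** Khairy and Balaprakash (2024) and Liu et al. (2026a) express their guarantees through an assumed cross-fidelity correlation. Liu et al. (2026b) maintain the correlation by resynchronization and accept the resulting bias. They show that also resynchronizing the uncoupled rollouts removes the bias but leaves part of the variance irreducible. Hemo et al. (2026) obtain unbiased control variates for temporal-difference gradients, given the ratio of real to simulated occupancy densities. We assume neither a correlation nor a density ratio.

**Doubly robust estimation.** Given a model's value functions, doubly robust estimators reduce variance without pairing trajectories (Jiang and Li, 2016; Cheng et al., 2020; Huang and Jiang, 2020). The accompanying Cramér–Rao bounds count only real episodes. Our unbiased estimator is essentially a Monte Carlo implementation of this idea. It combines the simulation lemma (Kearns and Singh, 2002; Luo et al., 2019) with rollouts from visited states (Schulman et al., 2015). Our contributions are the overshoot estimator and the lower bounds. To our knowledge, these give the first minimax rates for this problem that charge for both real episodes and simulator calls.

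**Multi-fidelity Monte Carlo and finite differences.** Peherstorfer et al. (2016) allocate a budget among models with given correlations. Fang and Giles (2019) keep two discretizations of a noncontractive diffusion close by a change of measure, which uses the form of the dynamics. Enlarging a perturbation to lift it above noise is a classical device. The exponent $(p-1)/p$ in our rate is the one familiar from noisy finite differences (Fabian, 1967; Polyak and Tsybakov, 1990). Zeng et al. (2026) take finite differences of reset rollouts in a simulator's parameters in order to calibrate it.

## 3 Preliminaries

**Environments.** States lie in $\mathbb R^d$, and $|\cdot|$ denotes the Euclidean norm. An episode has steps $t=0,\dots,T-1$. The simulator is deterministic: a *call* at $(t,s,a)$ returns a next state $f_t(s,a)$ and a reward $r^{\rm lo}_t(s,a)$. The real environment is a Markov decision process, possibly stochastic, with the same spaces and the same known initial distribution. Any discount is absorbed into the rewards.

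**Algorithms.** An algorithm with *budget* $(n,M)$ runs at most $n$ real episodes and makes at most $MT$ simulator calls. It may interleave them and choose all actions and calls adaptively. An algorithm *without resets* may call the simulator only at time zero or at a time–state pair that the simulator has previously returned. This permits MFPG, and it also permits branching from saved simulator states.

**Policy gradients.** Fix a known policy $\pi_\theta$ with scores $\psi_t=\nabla_\theta\log\pi_\theta(a_t\mid t,s_t)$. To treat the value and its gradient together, put
$$\sigma_t=(1,\ \psi_0+\dots+\psi_t),\qquad \sigma_{-1}=(1,0).$$
If $G$ is the return of an episode, then $\Gamma=\mathbb E[G\sigma_{T-1}]=(J,\nabla_\theta J)$ by the REINFORCE identity (Williams, 1992), which we assume throughout. We write $\Gamma^{\rm hi},J^{\rm hi}$ for the real environment and $\Gamma^{\rm lo},J^{\rm lo}$ for the simulator.

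A simulated rollout of $\pi_\theta$ from state $s$ at time $t$ has a return $G$ and a score sum $S$. Define
$$V_t(s)=\mathbb E[G],\qquad W_t(s)=(0,\mathbb E[GS])=(0,\nabla_\theta V_t(s)),$$
with $V_T=0$ and $W_T=0$. These functions are unknown to the algorithm.

## 4 The Overshoot Estimator

**Decomposing the sim-to-real gap.** Consider a real transition $(s_t,a_t,r_t,s_{t+1})$. Let $\hat s_{t+1}=f_t(s_t,a_t)$ and $\hat r_t=r^{\rm lo}_t(s_t,a_t)$ be the simulator's predictions. Using the real episode's $\sigma_t$, set
$$U_t(s)=V_{t+1}(s)\,\sigma_t+W_{t+1}(s).$$
One rollout from $s$ at time $t+1$ gives the unbiased estimate $G\cdot(\sigma_t+(0,S))$ of $U_t(s)$. The following form of the simulation lemma is proved in Appendix A.

**Lemma 1.** *Suppose that rewards are bounded and that scores are square integrable with conditional mean zero. Then*
$$\Gamma^{\rm hi}=\Gamma^{\rm lo}+\sum_{t=0}^{T-1}\mathbb E[d_t],\qquad d_t=(r_t-\hat r_t)\sigma_t+U_t(s_{t+1})-U_t(\hat s_{t+1}),$$
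*where the expectation is over a real episode of $\pi_\theta$.*

**Exaggerating the error.** Each $d_t$ is small when the simulator is accurate. However, rollouts from $s_{t+1}$ and $\hat s_{t+1}$ may diverge, so they measure $d_t$ with noise of order one. Summing $T$ such measurements is what costs $T^2$.

We therefore stretch the error $s_{t+1}-\hat s_{t+1}$ to a length $h$, evaluate $U_t$ along the longer segment, and interpolate back. Fix an integer $p\ge1$. Let $\Lambda_0,\dots,\Lambda_p$ be the Lagrange polynomials for the nodes $0,1/p,\dots,1$, and put $w_q(\rho)=\Lambda_q(\rho)-\Lambda_q(0)$.

> **Algorithm 1 (Overshoot estimator).** The inputs are $n$ independent real episodes of $\pi_\theta$, an integer $m\ge1$, and a length $h\in[0,1]$. Repeat the following independently $m$ times.
>
> 1. Simulate a fresh episode and let $X=G\sigma_{T-1}$ be its REINFORCE statistic.
> 2. Choose a real episode and a time $t$ uniformly at random. Call the simulator at $(t,s_t,a_t)$. Put $e=s_{t+1}-\hat s_{t+1}$ and $\rho=|e|/\max\{h,|e|\}$.
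> 3. For $q=0,\dots,p$, simulate from $\hat s_{t+1}+(q/p)\,e/\rho$ at time $t+1$. Put $Y_q=G_q\cdot(\sigma_t+(0,S_q))$.
> 4. Put $D=(r_t-\hat r_t)\sigma_t+\sum_q w_q(\rho)Y_q$. If $e=0$, skip step 3 and omit the sum.
>
> Return the average $\hat\Gamma$ of the $m$ values of $X+TD$.

The algorithm makes at most $(p+2)mT$ calls. When $h=0$ we have $\rho=1$, and the sum in step 4 is $Y_p-Y_0$. This is a rollout from the real state minus a rollout from the predicted state.

## 5 Theoretical Analysis

Throughout, $c$ and $C$ denote positive constants that depend only on $p$, and $\asymp$ denotes equality up to such constants.

**Assumption 1 (Normalization).** In both environments, $\sum_t\sup|r_t|\le1$. The scores have conditional mean zero, and $\sum_t\sup_s\mathbb E[|\psi_t|^2\mid s_t=s]\le1$.

**Assumption 2 (Smooth simulator values).** For $t\ge1$, the functions $V_t$ and $W_t$ are $C^p$. Their first and $p$-th derivatives along any unit direction have norm at most one.

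**Assumption 3 (One-step gap).** For every $(t,s_t,a_t)$, almost surely $|s_{t+1}-\hat s_{t+1}|\le\delta$ and $|r_t-\hat r_t|\le\delta$, where $\Delta:=\delta T\in(0,1]$.

The unit bounds in Assumptions 1 and 2 fix the units of reward, parameter and state. Assumption 2 concerns expected returns and does not require individual trajectories to be stable. Gaussian exploration provides it in smooth controllable systems, including chaotic ones.

**Proposition 1.** *Let Assumption 1 hold, and let $a_t=\bar a_{\theta,t}(s_t)+\omega_t$ with $\omega_t$ standard Gaussian. Suppose that $f_t$, $r^{\rm lo}_t$, $\bar a_{\theta,t}$ and $\partial_\theta\bar a_{\theta,t}$ are smooth in state and action, with derivatives of each positive order bounded uniformly in $t$. Suppose also that, for some $k$ and $\lambda>0$, every $k$-step closed-loop map $F(s,\omega)$ satisfies $\partial_\omega F\,\partial_\omega F^\top\succeq\lambda I$. Then for every $p$, Assumption 2 holds after rescaling the state by a factor that does not depend on $T$.*

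Our first theorem analyzes the estimator.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $h=0$ is unbiased. Under Assumptions 1 and 2, its bias is at most $CTh^p$, whatever the dynamics gap. Under Assumptions 1–3,*
$$\mathbb E|\hat\Gamma-\Gamma^{\rm hi}|^2\le C\Big[\frac{\Delta^2}{n}+\frac1m+T^2\min\Big\{1,\frac{\delta^2}{h^2}\Big\}\Big(\frac1m+h^{2p}\Big)\Big],$$
*where the minimum is read as $1$ when $h=0$.*

The choices $h=0$ and $h=m^{-1/(2p)}$ do not require knowledge of $\delta$. The main result shows that neither can be improved. The *minimax risk* of a class of algorithms is the infimum, over that class, of the largest mean squared error for $\nabla_\theta J^{\rm hi}$ on instances satisfying Assumptions 1–3. An algorithm is *unbiased* if it is unbiased on all such instances.

**Theorem 2 (Exchange rate).** *Let $T\ge4$ and $n,M\ge1$. With budget $(n,M)$, the minimax risk is within constant factors of*
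$$R(n,M)=\frac{\Delta^2}{n}+\frac1{n+M/\chi},$$
*where $\chi$ is as follows.*

| | Any algorithm | Unbiased algorithms |
|---|---|---|
| With resets | $1+\min\{T^2,\ \Delta^2M^{1/p}\}$ | $T^2$ |
| Without resets | $1+\Delta^2M$ | $\infty$ |

*The lower bounds already hold for states in $\mathbb R^2$, actions in $\mathbb R^3$, and a Gaussian policy with one parameter.*

**Proof sketch.** The upper bounds follow from Theorem 1 and the two single-fidelity baselines. For the lower bounds, the simulator is a random tree in which each action changes the expected return by about $T^{-1/2}$. The real environment adds a much smaller drift at each step. Real episodes cannot cheaply separate this drift from the effects of actions. A simulated rollout can probe the drift, but essentially only at one step, because following the real system further requires guessing its next error. Smoothness limits how much a probe can be amplified. An exact formula for the information in adaptive Gaussian observations turns these facts into a bound for every algorithm. The full proof is in Appendices B and C.

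To interpret the theorem, take $p\ge2$ and a target root mean squared error $\varepsilon\ll\Delta\ll1$. Real data alone require order $\varepsilon^{-2}$ episodes. With resets, this falls to order $\Delta^2\varepsilon^{-2}$, and no further. Any saving beyond a constant factor requires
$$M\gtrsim\frac{T^2}{\varepsilon^2}\quad\text{(unbiased)},\qquad M\gtrsim\frac1{\varepsilon^2}+\min\Big\{\frac{T^2}{\varepsilon^2},\Big(\frac\Delta\varepsilon\Big)^{\frac{2p}{p-1}}\Big\}\quad\text{(unrestricted)},\tag{1}$$
and budgets of these orders already give the full saving. MFPG belongs to the second row of the table. In particular, an arbitrarily small one-step error does not guarantee the correlation that its analysis assumes.

The same trade-off holds for policy performance.

**Theorem 3 (Policy selection).** *Let $T\ge4$, $B\ge2$ and $n,M\ge16B$. Consider instances with $B$ known candidate policies, each satisfying Assumptions 1–3. Let $\varepsilon_*$ be the infimum of the $\varepsilon$ for which some algorithm with budget $(n,M)$ selects, on every instance and with probability at least $2/3$, a candidate whose real value is within $\varepsilon$ of the best. Then*
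$$\varepsilon_*^2\asymp R(n/B,\,M/B),$$
*with or without resets, where $\chi$ is the corresponding entry of the first column, evaluated at $M/B$.*

Theorem 1 also gives a guarantee for gradient ascent.

**Corollary 1.** *Let $p\ge2$ and $\varepsilon\in(0,1]$. Suppose that Assumptions 1–3 hold for every $\theta$ and that $\nabla J^{\rm hi}$ is $L$-Lipschitz. Run $K=\lceil8L/\varepsilon^2\rceil$ steps of gradient ascent with step size $1/L$, using Algorithm 1 with $h=m^{-1/(2p)}$. Then $K^{-1}\sum_k\mathbb E|\nabla J^{\rm hi}(\theta_k)|^2\le\varepsilon^2$ is achieved with $O(1+\Delta^2/\varepsilon^2)$ real episodes per step and a simulation budget per step of the unrestricted order in (1).*

Finally, the lower bounds do not depend on errors being amplified instantly. A bounded rate of exponential separation suffices.

**Proposition 2.** *Let $\ell=C\log(MT/\delta)$ and suppose that $T\ge8\ell$. With $T$ and $\Delta$ replaced by $T/\ell$ and $\Delta/\ell$ in the table, the lower bounds of Theorem 2 hold on instances whose policy ignores the state and whose simulator satisfies, for all $t,s,s'$,*
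$$\mathbb E_a\Big[\min\{1,|f_t(s,a)-f_t(s',a)|\}+|r^{\rm lo}_t(s,a)-r^{\rm lo}_t(s',a)|\Big]\le C|s-s'|.$$

## 6 Conclusions

A simulator with small one-step error can save most real episodes even when its trajectories quickly lose all correlation with real ones. In the worst case, this requires resets to real states. Exact unbiasedness then costs order $T^2$ simulated episodes per real episode saved. Overshooting removes this dependence on the horizon, at the cost of a bias that further simulation drives to zero.

**Limitations & future work.** The rates are worst-case, and stable systems can be much easier. We do not claim the lower bounds for the controllable subclass in Proposition 1, or that Corollary 1 is optimal across iterations. Our simulator is deterministic, so $\delta$ must cover real transition noise as well as systematic error. Separating the two is a natural next problem. The constants grow with $p$, and we have not evaluated the estimator experimentally.

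## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Along a real episode, define
$$\Phi_t=\sum_{u<t}r_u\sigma_u+V_t(s_t)\sigma_{t-1}+W_t(s_t).$$
Scores have conditional mean zero, so $\mathbb E\Phi_0=\Gamma^{\rm lo}$ and $\mathbb E\Phi_T=\Gamma^{\rm hi}$. For the same reason, the simulator's Bellman equations read
$$V_t(s_t)=\mathbb E_{a_t}[\hat r_t+V_{t+1}(\hat s_{t+1})],$$
$$W_t(s_t)=\mathbb E_{a_t}\big[(\hat r_t+V_{t+1}(\hat s_{t+1}))(0,\psi_t)+W_{t+1}(\hat s_{t+1})\big].$$
Hence $V_t(s_t)\sigma_{t-1}+W_t(s_t)=\mathbb E_{a_t}[\hat r_t\sigma_t+U_t(\hat s_{t+1})]$. It follows that $\mathbb E[\Phi_{t+1}-\Phi_t]=\mathbb E d_t$. Summing over $t$ proves the lemma. ∎

**Proof of Theorem 1.** Assumption 1 gives $|\sigma_t|\ge1$, $\mathbb E|\sigma_t|^2\le2$ and $\mathbb E|X|^2\le2$. Given the chosen real episode and time, it also gives $\mathbb E|Y_q|^2\le4|\sigma_t|^2$. The Lagrange polynomials are Lipschitz on $[0,1]$, so
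$$\sum_q|w_q(\rho)|\le C\rho.\tag{2}$$

Let $\bar D_t$ be the mean of $D$ given the chosen episode and time $t$. Then $\mathbb E\hat\Gamma=\Gamma^{\rm lo}+\sum_t\mathbb E\bar D_t$. If $e=0$ or $|e|\ge h$, we have $\bar D_t=d_t$. By Lemma 1, the estimator with $h=0$ is unbiased.

Suppose that $0<|e|<h$, and put $\phi(x)=U_t(\hat s_{t+1}+xe/\rho)$. Then
$$\bar D_t-d_t=\sum_qw_q(\rho)\phi(q/p)-\big(\phi(\rho)-\phi(0)\big).$$
The right side vanishes when $\phi$ is a polynomial of degree at most $p$. We may therefore subtract from $\phi$ its Taylor polynomial of degree $p-1$ at zero. By Assumption 2, the remainder at $x$ has norm at most $2|\sigma_t|(xh)^p$. With (2), this gives in all cases
$$|\bar D_t-d_t|\le C|\sigma_t|\min\{|e|,h\}\,h^{p-1}.\tag{3}$$
The bias is thus at most $CTh^p$. Under Assumption 3 it is at most $CT\min\{1,\delta/h\}h^p$.

It remains to bound the variance. Given the real data, the $m$ repetitions are independent and identically distributed. By (2), $\mathbb E|D|^2\le C\min\{1,\delta^2/h^2\}$. The expected conditional variance of $\hat\Gamma$ is therefore at most
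$$\frac Cm\big(1+T^2\min\{1,\delta^2/h^2\}\big).$$
The conditional mean of $\hat\Gamma$ is $\Gamma^{\rm lo}$ plus the average of $n$ independent copies of $\sum_t\bar D_t$. Assumptions 2 and 3 give $|d_t|\le3\delta|\sigma_t|$, so (3) gives $|\bar D_t|\le C\delta|\sigma_t|$. The conditional mean thus has variance at most $C\Delta^2/n$. Adding the squared bias and the two variances completes the proof. ∎

## B The Hard Instances

States are $(x,y)\in\mathbb R^2$, the initial state is $(0,0)$, and actions lie in $\mathbb R^3$. Cut the real line into $B\ge2$ intervals. The interval containing the first coordinate of $a_0$ selects a *branch* $l\in\{1,\dots,B\}$. All policies that we evaluate play standard Gaussian actions from time 1 on, so $W_t=0$ for $t\ge1$. Let $J_l$ be the expected real return in branch $l$.

We call a simulator and real environment *admissible* if they satisfy the reward bound of Assumption 1 and, for these policies, Assumptions 2 and 3. There are $B+1$ hypotheses, indexed by $i=0,\dots,B$. Under hypothesis $i$, put $H_l=+1$ if $l=i$ and $H_l=-1$ otherwise.

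Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $\mathrm{TV}\le d_H$, $d_H^2\le2\,\mathrm{TV}$ and $d_H^2\le\mathrm{KL}$.

**Lemma 2.** *Fix a row of the following table and $0<\mu\le\mu_{\max}$.*

| Case | $\iota$ | $\mu_{\max}$ |
|---|---|---|
| (a) | $n/\Delta^2$ | $\Delta/2$ |
| (b) | $n+M$ | $1$ |
| (c), for any $h\in[\delta,1]$ | $n+Mh^2/\Delta^2$ | $\Delta h^{p-1}/8$ |
| (d), without resets | $n$ | $\Delta/8$ |

*There are priors $\Pi_0,\dots,\Pi_B$ on admissible instances such that, under $\Pi_i$, almost surely $c\mu\le H_lJ_l\le C\mu$ for all $l$. Moreover, the output laws $P_0,\dots,P_B$ of any algorithm with budget $(n,M)$ satisfy*
$$\sum_{i=1}^Bd_H^2(P_0,P_i)\le C\iota\mu^2.$$

**Proof of (a).** The simulator leaves the state unchanged and pays $\sin y$ at time $T-1$, so $V_t=\sin y$. The real environment pays the same reward. Its first transition adds $\pm\delta$ to $y$, with the positive sign having probability $(1+H_l\mu/\Delta)/2$. Later transitions add $\delta\operatorname{sign}(y)$. Thus
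$$H_lJ_l=(\mu/\Delta)\sin((T-1)\delta)\in[\mu/2,\mu].$$
Only the first transitions of real episodes in branch $i$ distinguish hypothesis $i$ from hypothesis $0$. Each contributes divergence at most $4\mu^2/\Delta^2$. The chain rule gives $\sum_i\mathrm{KL}(P_0\|P_i)\le4n\mu^2/\Delta^2$. ∎

The other cases share one construction. We carry it out for (c) and (d), taking $h=1$ in (d), and treat (b) at the end.

### B.1 Construction

**Parameters.** Put $k=\lfloor T/4\rfloor\ge T/8$ and $b=\mu h/(k\delta)$. The bound on $\mu$ gives $b\le h^p$. Let $Q$ be the least positive integer such that
$$\eta:=\frac{2\pi h}{Q}\le\frac{\delta}{C_0MT^3},\tag{4}$$
where $C_0$ is a large constant depending on $p$. The integers $A$ and $N$ below will be taken sufficiently large, in that order.

**Trees.** Each branch has a rooted tree of depth $k$. The children of an internal node are indexed by $(j,\alpha)\in\mathbb Z_Q\times\{1,\dots,A\}$. We call $j$ the *cell* of the edge. Draw independently:

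- a *key* $\kappa_v$ for each internal node $v$, uniform on $\mathcal K=\mathbb Z\cap[\delta/(2\eta),\delta/\eta]$;
- a label $\xi_w\sim\mathcal N(0,1/k)$ for each non-root node $w$;
- a further label $\zeta_z\sim\mathcal N(0,1)$ for each leaf $z$.

An edge out of $v$ is *matched* if its cell is within $p+1$ of $\kappa_v$. By (4), cells within $p+1$ of zero are never matched, and matched cells satisfy
$$\frac{\delta}{8h}\le\sin(j\eta/h)\le\frac{2\delta}{h}.\tag{5}$$

A node is *live* if every edge on its path from the root is matched. Put $\epsilon_v=H_l$ for live nodes in branch $l$, and $\epsilon_v=1$ for all other nodes. Define $Z_v=0$ at roots. For a child $w$ of $v$ with cell $j$, and for a leaf $z$, define
$$Z_w=Z_v+\epsilon_v\,b\sin(j\eta/h)+\xi_w,\qquad Y_z=Z_z+\zeta_z.$$

**Names.** At times $t=1,\dots,k$, an episode is at a node of depth $t-1$. At times $k+1,\dots,T-1$, it waits at a leaf. Independently for each time, give the relevant nodes distinct uniformly random *names* in $\{1,\dots,N\}$. Random names are a standard way to prevent an algorithm from jumping ahead (see, e.g., Childs et al., 2003).

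**Dynamics.** Apply fixed quantile transforms to the three action coordinates to obtain $u_0\in[-\frac14,\frac14]$, $u\in[-\frac{p+1}2,\frac{p+1}2]$ and $\alpha\in\{1,\dots,A\}$. Choose the transforms so that, under a standard Gaussian action, $u_0$ has a smooth density, $u$ is distributed as a sum of $p+1$ independent uniforms on $[-\frac12,\frac12]$, and $\alpha$ is uniform. Write $[\cdot]$ for rounding to the nearest integer.

To *move to* a node means to output the state whose first coordinate is that node's name at the next time and whose second coordinate is zero. At time zero, the simulator moves to the root of the selected branch. At a later time $t$ and state $(x,y)$, it acts as follows.

- If $[x+u_0]$ is not a name at time $t$, it outputs $(0,0)$.
- If $[x+u_0]$ names an internal node, it moves to the child $(j,\alpha)$ with $j=[y/\eta+u]\bmod Q$.
- If $[x+u_0]$ names a leaf $z$ and $t<T-1$, it moves to $z$.
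- If $[x+u_0]$ names a leaf $z$ and $t=T-1$, it pays $c_0\sin Y_z$ and outputs $(0,0)$.

All other rewards are zero, and $c_0\le1$ is a small constant depending on $p$.

The real environment differs in one respect. When it moves to an internal node $v$, the second coordinate is $\kappa_v\eta$ instead of zero. Assumption 3 therefore holds. Whatever actions are played, a real episode uses only matched edges.

### B.2 Admissibility and values

**Smoothness.** For an internal node $v$ and a cell $j$, let $\Psi_v(j)$ be the simulator's value after moving to the child $(j,\alpha)$, averaged over $\alpha$. Condition on all keys and on the labels along the path to $v$. The $A$ terms of this average depend on disjoint sets of labels. They are therefore independent, and they lie in $[-c_0,c_0]$.

Each term has mean $c_0\mathbb E\sin(Z_v+\epsilon_vb\sin(j\eta/h)+E)$. Here $E$ is the sum of the remaining Gaussian labels and of the later terms $\epsilon\, b\sin(j'\eta/h)$. Since the simulator sets $y=0$, the later cells $j'=[u]$ are independent and symmetric. Each sign $\epsilon$ is determined before its cell is drawn. Hence $E$ has a symmetric law that depends only on the depth of $v$. The mean is therefore $c_0g_v(j\eta)$, where
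$$g_v(y)=\mathbb E[\cos E]\,\sin\big(Z_v+\epsilon_vb\sin(y/h)\big).$$
Because $b\le h^p$ and $h\le1$, the derivatives of $g_v$ up to order $p$ are bounded by $C$.

The number of pairs $(v,j)$ is polynomial in $A$. Hoeffding's inequality and a union bound show that, with probability tending to one as $A\to\infty$,
$$|\Psi_v(j)-c_0g_v(j\eta)|\le c_0\eta^p\quad\text{for all }v,j.\tag{6}$$

Let $F_v(y)=\mathbb E_u\Psi_v([y/\eta+u])$. Convolution with one uniform makes a bounded function continuous. Each further such convolution adds a continuous derivative, given by a unit-step difference. Thus $F_v$ is $C^p$, and for $r\le p$ its $r$-th derivative is $\eta^{-r}$ times an average of $r$-th differences of $\Psi_v$. By (6),
$$|F_v^{(r)}|\le c_0\big(\sup|g_v^{(r)}|+2^r\eta^{p-r}\big)\le Cc_0.$$

For a leaf, let $F_z$ be the constant $c_0\sin Y_z$. For $1\le t\le T-1$,
$$V_t(x,y)=\sum_v\varphi\big(x-\mathrm{name}_t(v)\big)F_v(y),\qquad \varphi(x)=\mathbb P\big(|x+u_0|<\tfrac12\big).$$
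The function $\varphi$ is smooth and supported in $(-1,1)$, so at most two terms are nonzero at any point. For small $c_0$, (6) therefore implies Assumption 2.

**Values.** Condition on the keys. Along a real episode in branch $l$, the Gaussian labels have total variance 2. By (5), the other terms of $Y_z$ sum to $H_l\nu$ for some $\nu\in[\mu/8,2\mu]$. Since $\mathbb E\sin(\nu+\mathcal N(0,2))=e^{-1}\sin\nu$ and $\mu\le1/8$, the mean of $H_lJ_l$ over the labels lies in $[c\mu,C\mu]$.

Two independent episodes share no label unless they choose the same child of the root. This has probability at most $1/A$, so the variance of $J_l$ over the labels is at most $1/A$. After adjusting constants, $c\mu\le H_lJ_l\le C\mu$ holds for all $l$ with probability tending to one.

Define $\Pi_i$ as the law of the construction under hypothesis $i$, conditioned on these inequalities and on (6).

### B.3 The information bound

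We first make two reductions. We drop the conditioning in $\Pi_i$, which changes each output law by $o(1)$ in total variation as $A\to\infty$. We also treat $[x+u_0]$ as a non-name unless one of the environments has already returned it as a name for that time. In this modified interaction, unseen names are uniformly distributed among the unused integers. The modification therefore affects one of the $MT$ calls with probability $o(1)$ as $N\to\infty$.

Both errors are uniform over algorithms. By the triangle inequality for $d_H$, it suffices to show that $\sum_i\mathrm{KL}(P_0\|P_i)\le C\iota\mu^2$ in the reduced experiment.

Condition on the names, the keys and the algorithm's internal randomness, whose joint law is the same under all hypotheses. Whenever a leaf's reward is paid, reveal $Y_z$ itself. The algorithm now reads coordinates of a Gaussian vector $Y$. Its covariance is nonsingular and does not depend on the hypothesis.

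**Lemma 3.** *For a fixed set $\mathcal L$ of leaves, let $I_i(\mathcal L)$ be the Kullback–Leibler divergence between the laws of $(Y_z)_{z\in\mathcal L}$ under hypotheses $0$ and $i$. If an adaptive procedure reads the random set $\mathcal L$, the divergence between its transcript laws is $\mathbb E_0I_i(\mathcal L)$.*

*Proof.* Given the coordinates in a fixed set $\mathcal L$, a further coordinate $Y_z$ is Gaussian. Neither its conditional variance nor the difference between its two conditional means depends on the observed values. The conditional divergence thus depends only on $(\mathcal L,z)$. By the chain rule for fixed sets, it equals $I_i(\mathcal L\cup\{z\})-I_i(\mathcal L)$. The chain rule for the adaptive transcript now telescopes. ∎

This lemma lets us bound the information after the explored set is known. Let $\mathcal U$ be the set of nodes reached by real episodes. It is closed under taking ancestors and has at most $nk$ non-root nodes. Reading a leaf outside $\mathcal U$ requires a simulator call at each of its $T-1-k\ge T/2$ names. Hence
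$$|\mathcal L\setminus\mathcal U|\le2M.\tag{7}$$

**Absorbing the difference into the labels.** Passing from hypothesis $0$ to hypothesis $i$ changes only the means of leaves in branch $i$. The mean of $Y_z$ increases by the sum of $2b\sin(j\eta/h)$ over those edges on its path that leave a live node.

We reproduce this change on $\mathcal L$ by shifting labels. For each non-root $w\in\mathcal U$ in branch $i$, shift $\xi_w$ by the term of the edge entering $w$. By (5), this shift is at most $4b\delta/h$. For each $z\in\mathcal L\setminus\mathcal U$ in branch $i$, shift $\zeta_z$ by the sum $\beta_z$ of the remaining terms on its path. Data processing bounds $I_i(\mathcal L)$ by the divergence between the original and shifted labels. Summing over branches gives
$$\sum_iI_i(\mathcal L)\le nk\cdot\frac k2\Big(\frac{4b\delta}h\Big)^2+\frac12\sum_{z\in\mathcal L\setminus\mathcal U}\beta_z^2=8n\mu^2+\frac12\sum_{z\in\mathcal L\setminus\mathcal U}\beta_z^2.\tag{8}$$

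**Proof of (c).** Call a simulator call a *hit* if it traverses a matched edge out of a node that no real episode has yet reached. To bound the probability of a hit under hypothesis $0$, fix the labels, names and internal randomness, and let the keys vary.

The key assignments consistent with a given transcript and with no hit so far form a product set. Keys seen in real episodes are fixed, and each other key must avoid the windows of $2p+3$ values around the cells tried at its node. Indeed, these conditions determine which traversed edges are matched, and hence determine every observation. Each unseen key is therefore uniform on its remaining values. By (4),
$$\mathbb P_0(\text{some hit})\le\frac{(2p+3)MT}{|\mathcal K|-(2p+3)MT}\le T^{-2}.$$

Suppose that there is no hit, and take $z\in\mathcal L\setminus\mathcal U$. Let $v$ be the first node on its path outside $\mathcal U$. If $v$ is internal, the path's edge out of $v$ was traversed by a simulator call, so it is unmatched and no later node is live. Only the edges into and out of $v$ can therefore contribute to $\beta_z$, and $|\beta_z|\le4b$. In every case, $|\beta_z|\le2bT$.

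Apply Lemma 3, (7) and (8), and average over the conditioned variables. Since $b\le8\mu h/\Delta$,
$$\sum_i\mathrm{KL}(P_0\|P_i)\le8n\mu^2+20Mb^2\le C\mu^2\big(n+Mh^2/\Delta^2\big).\qquad∎$$

**Proof of (d).** Without resets, the entire path to a leaf in $\mathcal L\setminus\mathcal U$ was traversed from states returned by the simulator, all of which have $y=0$. Its first cell is thus within $p+1$ of zero and is unmatched. The root is the only live node on the path, so $|\beta_z|\le2b(p+1)\eta/h$. By (4) and (7), the last term of (8) is at most $4b^2\delta^2/h^2\le4\mu^2$. The total is at most $12n\mu^2$. ∎

**Proof of (b).** Use the same construction with $h=1$ and $b=0$, and set $Z_v=H_l\mu$ at the root of branch $l$. Section B.2 applies as before, with the mean of $H_lJ_l$ now equal to $c_0e^{-1}\sin\mu$. Hypothesis $i$ shifts every leaf in branch $i$ by $2\mu$. Absorb this shift into the labels $\zeta_z$. Since $|\mathcal L|\le n+2M$, we obtain $\sum_iI_i(\mathcal L)\le2\mu^2(n+2M)$. This completes the proof of Lemma 2. ∎

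## C Proofs of Theorems 2 and 3 and Corollary 1

### C.1 Proof of Theorem 2

**Upper bounds.** REINFORCE on real data is unbiased, uses no resets, and has risk at most $2/n$. This settles the case $\chi=\infty$, and all cases with $M<p+2$.

For the other cases it suffices to give an estimator with risk at most $C(\Delta^2/n+\chi/M)$. We then use whichever of it and REINFORCE has the smaller bound, noting that $\min\{1/n,\chi/M\}\le2/(n+M/\chi)$.

With resets, apply Theorem 1 with $m=\lfloor M/(p+2)\rfloor$. The choice $h=0$ gives $\chi=T^2$, and $h=m^{-1/(2p)}$ gives $\chi=1+\min\{T^2,\Delta^2M^{1/p}\}$.

Without resets, average $M$ simulated REINFORCE statistics. The variance is at most $2/M$. By Lemma 1 and $|d_t|\le3\delta|\sigma_t|$, the bias is at most $C\Delta$. This gives $\chi=1+\Delta^2M$.

All these bounds hold for the whole vector $\Gamma^{\rm hi}$, and so for the value as well as the gradient.

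**Lower bounds for arbitrary algorithms.** Take $B=2$. Let $a_0\sim\mathcal N((\theta,0,0),I)$, and select branch 1 exactly when its first coordinate is positive. At $\theta=0$, Assumption 1 holds and
$$\nabla_\theta J^{\rm hi}=(J_1-J_2)/\sqrt{2\pi}.$$
By Lemma 2, this lies in $[c\mu,C\mu]$ under $\Pi_1$ and in $[-C\mu,-c\mu]$ under $\Pi_2$. Moreover, $d_H^2(P_1,P_2)\le C\iota\mu^2$.

Choose $\mu^2=\min\{\mu_{\max}^2,c/\iota\}$ so that $\mathrm{TV}(P_1,P_2)\le1/2$. Under one of the two priors, the estimate fails to have the correct sign with probability at least $1/4$. The risk is therefore at least $c\min\{\mu_{\max}^2,1/\iota\}$. The four cases give the following bounds.

- Case (a) gives $c\Delta^2/n$.
- Case (b) gives $c/(n+M)$.
- In case (c), take $h=\max\{\delta,M^{-1/(2p)}\}$. Then $1/\iota\le\Delta^2/(Mh^2)\le\Delta^2h^{2p-2}$. We obtain $c/(n+M/\chi')$ with $\chi'=\Delta^2/h^2=\min\{T^2,\Delta^2M^{1/p}\}$.
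- Case (d) gives $c\min\{\Delta^2,1/n\}\ge c/(n+M/\chi')$ with $\chi'=\Delta^2M$.

Taking the largest of (a), (b), and either (c) or (d) proves the first column.

**Lower bounds for unbiased algorithms.** Let an unbiased estimator $\hat g$ have risk at most $R_0$. Its means under $P_1$ and $P_2$ differ by at least $c\mu$, and its second moments are at most $R_0+C\mu^2$. By the Cauchy–Schwarz inequality,
$$c\mu^2\le\Big(\int\hat g\,(dP_1-dP_2)\Big)^2\le2d_H^2(P_1,P_2)\big(\mathbb E_1\hat g^2+\mathbb E_2\hat g^2\big)\le C\iota\mu^2(R_0+\mu^2).$$
Dividing by $\mu^2$ and letting $\mu\to0$ gives $R_0\ge c/\iota$. Case (c) with $h=\delta$ has $\iota=n+M/T^2$, and case (d) has $\iota=n$. Together with (a), these prove the second column. ∎

### C.2 Proof of Theorem 3

**Lower bound.** Let candidate $l$ select branch $l$. Under $\Pi_i$ with $i\ge1$, every candidate other than $i$ is suboptimal by at least $c\mu$. By Lemma 2,
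$$\frac1B\sum_{i=1}^BP_i(\text{output}=i)\le\frac1B+\frac1B\sum_{i=1}^Bd_H(P_0,P_i)\le\frac12+\sqrt{C\iota\mu^2/B}.$$
This is below $2/3$ for $\mu^2=\min\{\mu_{\max}^2,cB/\iota\}$. Each $\iota$ is linear in $(n,M)$. The four computations above, with $(n/B,M/B)$ in place of $(n,M)$, therefore give the claim.

**Upper bound.** Define one *pull* of a candidate to be an independent run of its value estimator from Section C.1, with budget $(\lfloor n/(16B)\rfloor,\lfloor M/(16B)\rfloor)$. The variance and squared bias of a pull are at most $v=CR(n/B,M/B)$.

Apply median elimination (Even-Dar et al., 2006). In round $r=0,1,\dots$, average $\lceil(3/2)^r\rceil$ fresh pulls of each surviving candidate and keep the better half, rounded up. Stop when one candidate remains. Each round that is played has at most $2B2^{-r}$ candidates, so there are at most $16B$ pulls in total.

Put $\varepsilon_r=10(0.9)^r\sqrt v$. By Chebyshev's inequality, each average deviates from its mean by more than $\varepsilon_r$ with probability at most $\gamma_r=0.01(1.215)^{-r}$. The largest surviving mean can fall by more than $2\varepsilon_r$ only if the best candidate's average deviates in this way, or at least half of the averages do. By Markov's inequality, this has probability at most $3\gamma_r$.

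We have $\sum_r3\gamma_r<1/3$ and $\sum_r2\varepsilon_r=200\sqrt v$. Including the bias, the selected candidate is within $202\sqrt v$ of the best with probability at least $2/3$. ∎

### C.3 Proof of Corollary 1

By Theorem 1, the stated budgets make the conditional mean squared error of each estimate $\hat g_k$ at most $\varepsilon^2/2$. Smoothness gives
$$J^{\rm hi}(\theta_k+\hat g_k/L)\ge J^{\rm hi}(\theta_k)+\frac{|\nabla J^{\rm hi}(\theta_k)|^2-|\hat g_k-\nabla J^{\rm hi}(\theta_k)|^2}{2L}.$$
Take expectations, sum over $k$, and use $|J^{\rm hi}|\le1$. The average expected squared gradient norm is at most $4L/K+\varepsilon^2/2\le\varepsilon^2$. ∎

## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We use the integration by parts argument of Bismut (1984). By backward induction, $V_t$ and $W_t$ are smooth with bounded derivatives. We must show that the bounds do not depend on $T$. For $t>T-k$, this follows by differentiating through the remaining steps.

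For $t\le T-k$, let $\omega$ collect the next $k$ noise vectors. Both $V_t(s)$ and $W_t(s)$ are sums of at most three terms of the form $\mathbb E[g(F(s,\omega))\,\Theta(s,\omega)]$. Here $g$ is $1$, $V_{t+k}$ or $W_{t+k}$, so $|g|\le1$. The factor $\Theta$ is $1$, the $k$-step return, the $k$-step score sum, or the product of the last two. It and its derivatives are bounded by polynomials in $|\omega|$ that do not depend on $T$.

For a unit vector $e$, put
$$v=\partial_\omega F^\top(\partial_\omega F\,\partial_\omega F^\top)^{-1}\partial_sF\,e.$$
This vector field and its derivatives are bounded independently of $T$, and $\partial_e[g(F)]=v\cdot\nabla_\omega[g(F)]$. Gaussian integration by parts gives
$$\partial_e\mathbb E[g(F)\Theta]=\mathbb E\Big[g(F)\big(\partial_e\Theta+(v\cdot\omega-\operatorname{div}_\omega v)\Theta-v\cdot\nabla_\omega\Theta\big)\Big].$$
The right side has the original form and contains no derivative of $g$. Iterating bounds all derivatives up to order $p$ by some $K\ge1$ independent of $T$. Multiplying the state coordinates by $K$ gives Assumption 2. ∎

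**Proof of Proposition 2.** The instance in case (a) already has the required property. For the other cases, put $\ell_0=\lceil\log_2(1/\eta)\rceil$. By (4) and the minimality of $Q$, we have $\ell_0\le\ell$.

Before each step out of an internal node, insert $\ell_0$ steps in which both environments apply $(x,y)\mapsto(x,2y)$. Then compute the cell as $[y/(2^{\ell_0}\eta)+u]\bmod Q$. Take the depth to be $k=\lfloor T/(4(\ell_0+1))\rfloor\ge cT/\ell$, so that the wait at a leaf still lasts at least $T/2$ steps.

After $r$ of the inserted steps, the value function is the one from Section B.2 evaluated at $(x,2^{-r}y)$. Assumption 2 therefore persists. The inserted map is known, reveals nothing, and preserves $y=0$, so Section B.3 is unchanged. Cases (c) and (d) now hold with $k\delta\ge c\Delta/\ell$ in place of $\Delta$, and Section C.1 gives the stated bounds.

Finally, the inserted map is 2-Lipschitz. Every other step depends on the state only through $[x+u_0]$ and $[y/(2^{\ell_0}\eta)+u]$. The variable $u_0$ has a bounded density, $u$ is uniform modulo one, and $2^{\ell_0}\eta\ge1$. Under a common action, the states $s$ and $s'$ therefore give different roundings with probability at most $C|s-s'|$. This proves the required inequality. ∎
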